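\documentclass[12pt]{article}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{example}{Example}
\newtheorem{rem}{\bf Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OB}{\mathrm{OPT}_B}
\newcommand{\OD}{\mathrm{OPT}_D}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{The Price of Dominant Strategies in\\ Multi-Commodity Flow with Outsourcing Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Multi-Commodity Flow Problem with Outsourcing Decisions, a firm that runs a hub network pays carriers for the first and third legs of its routes. The original model assumes that the firm knows their reservation prices. We study private, independent and finitely supported prices, for a given allocation of carriers to nodes. The firm can use Bayesian mechanisms, in which each carrier relies on beliefs about the others, or dominant-strategy mechanisms, in which no beliefs are needed. We prove that, with $h$ hubs and a set $R$ of commodities, the worst-case ratio between the two optimal profits is $\Theta(h(1+\log(h|R|)))$. The lower bound needs only two carriers and covers all randomized mechanisms. On the instances that attain it, no dominant-strategy mechanism earns more than a constant times the profit of fixed fees at a single hub. The proof rests on an ultrahyperbolic equation that the incentives of the two carriers impose on the routing probabilities. It also applies to bilateral trade in which one seller sells at most one of $h$ goods to one buyer, with independent values and costs. There, dominant-strategy mechanisms with voluntary participation and no expected deficit can guarantee only a $\Theta(1/h)$ fraction of the first-best gains from trade, whereas Bayesian mechanisms are known to guarantee one half.
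\end{abstract}

\section{Introduction}

A shipment that crosses a hub network often passes through three companies. One carrier brings it to a hub, the network operator moves it along the backbone, and a second carrier delivers it. The operator earns nothing unless both carriers take part, and its margin depends on the pair of hubs they use.

\citet{FLZ} modeled this situation as a Stackelberg game, the \emph{Multi-Commodity Flow Problem with Outsourcing Decisions} (MCFOD). They showed that the incentives of the carriers cost nothing to a leader who knows their reservation prices. It suffices to offer each leg on one arc, at exactly its reservation price. They proposed imperfect information as a direction for further work.

When prices are private, the leader no longer knows which hubs suit both carriers, and would like to keep many hubs available. A carrier may then gain by concealing one hub in order to steer the shipment towards another. Whether this pays depends on the prices of the other carrier. The leader therefore has two options:
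\begin{itemize}
\item rely on every carrier to optimize against correct beliefs about the others, or
\item design the contracts so that each carrier has a response that is optimal whatever the others do.
\end{itemize}
The second option preserves a basic feature of the MCFOD, namely that each follower solves its own problem in isolation. We ask how much profit it sacrifices.

\paragraph{Our Contribution:} We answer this question up to an absolute constant, for independent, finitely supported prices and a given allocation of carriers. With $h$ hubs and a set $R$ of commodities, dominant strategies lose a factor of order $h(1+\log(h|R|))$ in the worst case (Theorem~\ref{thm:main}). In particular, two carriers and one commodity already give a gap of order $h\log h$. On our instances, offering each leg on one arc is within a constant factor of the best dominant-strategy mechanism. These instances are worst cases: their prices have heavy tails and large supports, and their margins are thin.

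The main difficulty is to rule out randomized mechanisms, for which we have no characterization. We use only one consequence of the incentive constraints, a linear differential equation. It shows that part of the behavior of a mechanism at one hub is nearly the same whether the other hubs are very expensive or very cheap. In the second case the hubs compete for one shipment, and this part must be small.

The same argument determines, up to a constant, the gains from trade that dominant-strategy mechanisms can guarantee when one buyer and one seller trade at most one of $h$ goods (Theorem~\ref{thm:trade}).

The remainder of this section reviews earlier work. Section~\ref{sec:def} defines the two problems and states the main theorem. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:prop} derives the properties of dominant-strategy mechanisms, and Section~\ref{sec:lower} turns them into the lower bounds. Section~\ref{sec:conc} lists open questions.

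\paragraph{Literature Overview.} Bilevel optimization under uncertainty is surveyed by \citet{Beck}. We allow the leader any mechanism, in the tradition of \citet{Myerson}.

For independent one-dimensional types with linear utilities, Bayesian and dominant-strategy implementation are equivalent \citep{MV,GGKMS}. Outside this setting the equivalence can fail; see \citet{Yao17} for auctions with two goods and \citet{Whitmeyer} for recent examples. In auctions with additive or unit-demand buyers and independent values, however, the loss in revenue is at most a constant factor \citep{Yao15,CDW}. A logarithmic gap is implicit in Example~1 of \citet{CZ}, where a seller gains by hiding her costs from a buyer. That example builds on \citet{HN}, and our logarithmic factor comes from the same effect. We know of no earlier polynomial gap in profit for agents with additive costs and independent coordinates.

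\citet{Roberts} showed that deterministic dominant-strategy mechanisms with unrestricted valuations and at least three outcomes maximize a weighted sum of utilities, plus outcome-dependent constants. Proposition~\ref{prop:rigid} plays the role of that theorem for randomized mechanisms in our setting. \citet{JMMZ} derived an impossibility result from the combined first-order conditions of two agents, for deterministic rules and interdependent values. The equation we obtain is the ultrahyperbolic equation of \citet{John}.

In bilateral trade, \citet{DMSW} gave the first constant approximation to the first-best gains from trade. \citet{BWZ} obtain the fraction $1/e$ in dominant strategies for matching markets with one-dimensional agents. \citet{BLWZ} obtain $1/4$ in dominant strategies for a unit-demand buyer facing one seller per good. When both sides are multi-dimensional, \citet{BCWWX} obtain $1/2$ with a Bayesian mechanism. Theorem~\ref{thm:trade} shows that this last result has no dominant-strategy analogue with any constant.

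Our upper bound combines known tools: the favorite-item argument of \citet{CDW}, the threshold prices of \citet{CHMS}, prices adjusted to the report of the other side \citep{CGMZ}, and a quantile inequality that goes back to \citet{DMSW} and \citet{Fei}.

\section{Problem definition}\label{sec:def}

\paragraph{Input Data:} We use the network of \citet{FLZ}. There is a set $H$ of hubs and a set $R$ of commodities, and we write
\[
h=|H|,\qquad n=h|R|.
\]
Commodity $r$ has origin $o(r)$, destination $d(r)$ and revenue $b^r$. It may be left unserved or sent along one route $o(r)-i-j-d(r)$ with $i,j\in H$, where an end that is a hub must be used as $i$ or $j$, respectively. The leader pays $c^r_{ij}$ for the interhub arc, so the \emph{margin} of the route is $v^r_{ij}=b^r-c^r_{ij}$. There are no capacities.

Each non-hub node is allocated to one carrier. This tactical decision is taken in advance and is part of the instance. Commodities between two hubs involve no carrier and are omitted. A commodity is \emph{shared} if its two ends are allocated to different carriers, and \emph{internal} if only one carrier is involved.

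Each access or distribution arc of each commodity has a reservation price, known only to the carrier in charge. These prices are mutually independent positive random variables with finite supports and publicly known distributions. The \emph{surplus} of a route is its margin minus the reservation prices of its legs.

\paragraph{Decisions of the leader:} The leader commits to a \emph{mechanism}. Each carrier reports a vector of prices from their supports. As a function of the reports, the mechanism chooses a lottery over routes and non-service for each commodity, and a payment of either sign to each carrier. The profit of the leader is the total margin of the routes served minus the payments. The profit of a carrier is its payment minus the true reservation prices of the legs it serves. All parties are risk neutral, so profits are averaged over the lotteries.

\paragraph{Decisions of the Followers:} Participation is voluntary: for every value of its own prices, a carrier must have non-negative expected profit when all reports are truthful. We compare two incentive requirements.
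\begin{enumerate}
\item \textbf{Bayesian Carriers:} A truthful report maximizes the carrier's expected profit, given that the other carriers report truthfully.
\item \textbf{Dominant-Strategy Carriers:} A truthful report maximizes the carrier's profit for every choice of the other reports.
\end{enumerate}
By the revelation principle, restricting attention to truthful mechanisms loses no generality.

\begin{definition}
$\OB$ and $\OD$ are the largest expected profits of the leader with Bayesian and with dominant-strategy carriers, respectively.
\end{definition}

Both are values of finite linear programs, and $\OD\le\OB$.

\begin{rem}\label{rem:ir}
Neither value changes if carriers must have non-negative profit at every profile of prices. In the Bayesian case, pay each carrier its reported cost plus the expected profit of its report. In the dominant-strategy case, subtract from its payment the profit it would make against the same reports if all its prices were at their maximum. This amount does not depend on its own report, does not exceed its profit, and has non-negative expectation.
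\end{rem}

\begin{example}
There is one shared commodity, and the carriers must meet at one of two hubs. The leader pays $10$ per leg served. Carrier~1 lists the hubs it accepts, and carrier~2 picks one of them or declines. Let the prices of carrier~1 be $(2,9)$. If those of carrier~2 are $(9,2)$, carrier~1 earns $1$ by listing both hubs and $8$ by listing only the first. If they are $(20,2)$, the same two lists earn $1$ and $0$. Hence carrier~1 has no dominant strategy. The difficulty disappears if the leader closes one hub.
\end{example}

\begin{thm}\label{thm:main}
Every instance satisfies
\[
\OB\le 14\,h\,(2+\ln n)\,\OD .
\]
Conversely, there is an absolute constant $c>0$ such that, for all $h\ge1$ and $|R|\ge1$, some instance with two carriers satisfies
\[
\OB\ge c\,h\,(1+\ln n)\,\OD>0 .
\]
In this instance the prices of each carrier are identically distributed.
\end{thm}

\section{A Single-Hub Mechanism and the Upper Bound}\label{sec:upper}

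Write the price of an arc of a shared commodity as $X(\alpha)$, where the \emph{rank} $\alpha$ is uniform on $(0,1]$ and $X$ is a non-decreasing, left-continuous step function. Take the lower convex envelope of $(0,0)$ and the points $(\Pr[X\le q],\,q\Pr[X\le q])$, for $q$ in the support. Its left derivative $\phi$ is the ironed \emph{virtual price} of \citet{Myerson}. It is non-decreasing, depends on the rank only through the price, and satisfies
\begin{equation}\label{eq:virtual}
\int_0^\alpha\phi\ \le\ \alpha X(\alpha),\qquad\text{with equality if $\alpha$ is the right end of a level set of $\phi$.}
\end{equation}

Consider a shared commodity $r$ and a hub $i$. We write $X,\phi$ for the arc $(o(r),i)$, we write $Y_j,\psi_j$ for the arcs $(j,d(r))$, and we put $v_j=v^r_{ij}$. Define
\[
M(x,y)=\max_{j\in H}\,[v_j-x-y_j]^+,\qquad W_{ri}=\E\,M(\phi,\psi).
\]
For an internal commodity $r$, let $W_r$ be the optimal profit of the instance that contains only $r$. That instance has one carrier, so its two incentive requirements coincide.

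\subsection{Fixing the first hub}

\begin{prop}\label{prop:star}
$\displaystyle \OD\ge\frac1{2h}\sum_{r\ \mathrm{shared}}\ \sum_{i\in H}W_{ri}+\sum_{r\ \mathrm{internal}}W_r$.
\end{prop}

\pf Dominant-strategy mechanisms for different commodities can be run side by side. It therefore suffices to earn $W_{ri}/2$ from a shared commodity $r$, for any chosen hub $i$.

Put $\theta(x)=\frac12\E M(x,\psi)$ and note that $x+\theta(x)$ is increasing. The first carrier reports its price for $(o(r),i)$. Let $x$ be its virtual price and $\theta=\theta(x)$. For each $j$, offer the second carrier the largest price $q_j$ in the support whose virtual price is at most $v_j-x-\theta$, if there is one. The second carrier takes its best offer with non-negative profit, if any.

The commodity is served exactly when $x+\theta(x)\le\max_j(v_j-\psi_j)$. For fixed prices of the second carrier, this is a threshold condition on $x$. When it holds, pay the first carrier its largest price that meets the condition. Truthful reports are then dominant and give non-negative profits. By \eqref{eq:virtual}, the first carrier receives $\E[\phi\,\one_{\rm served}]$ in expectation.

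Again by \eqref{eq:virtual}, $(v_j-x-\theta-q_j)\Pr[Y_j\le q_j]=\E[v_j-x-\theta-\psi_j]^+$. In particular, $v_j-x-q_j\ge\theta$ for every offer. Let $P$ be the probability of service given $x$. An acceptable offer is the only acceptable one with probability at least $1-P$. Hence the expected value of $v_j-x-q_j$ for the chosen offer, counted as zero if there is none, is at least
\[
\theta P+(1-P)\sum_j\E[v_j-x-\theta-\psi_j]^+\ \ge\ \theta P+(1-P)(2\theta-\theta)=\theta .\]
The leader earns at least $\E\,\theta(\phi)=W_{ri}/2$. \done

\subsection{Bounding the Bayesian optimum}

The next lemma is a weaker form of an inequality of \citet{BWZ}. We include a proof in the manner of \citet{Fei}.

\begin{lem}\label{lem:quant}
Let $X,Y$ be non-decreasing, left-continuous step functions on $(0,1]$, and let $D\subseteq(0,1]^2$ be a finite union of rectangles of the form $(0,\alpha]\times(0,\beta]$. Put $S(\alpha,\beta)=v-X(\alpha)-Y(\beta)$. Suppose that $A,B\ge0$ are functions such that $S\ge0$, $\beta S\le A(\alpha)$ and $\alpha S\le B(\beta)$ on $D$. Then $\int_DS\le2\int_0^1A+2\int_0^1B$.
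\end{lem}

\pf Let $b(\alpha)$ and $a(\beta)$ be the lengths of the sections of $D$. On $D$,
\[
S(\alpha,\beta)=S(\alpha,b(\alpha)/2)+\big(Y(b(\alpha)/2)-Y(\beta)\big).
\]
The first term integrates to at most $2\int A$. With $G(y)=|\{\beta:Y(\beta)\le y\}|$, the second integrates to at most $\int G(y)\,|\{\alpha:b(\alpha)>2G(y)\}|\,dy$.

Where this integrand is positive, $0<G(y)<1/2$. Every $\beta\in(G(y)/2,G(y)]$ then satisfies $Y(\beta)\le y<Y(2\beta)$ and $|\{\alpha:b(\alpha)>2G(y)\}|\le a(2\beta)$. The integral is therefore at most
\[
2\int_0^{1/2}a(2\beta)\big(Y(2\beta)-Y(\beta)\big)\,d\beta .
\]
If $\alpha=a(2\beta)>0$, then $Y(2\beta)-Y(\beta)=S(\alpha,\beta)-S(\alpha,2\beta)\le S(\alpha,\beta)$. So the last integrand is at most $B(\beta)$. \done

\begin{prop}\label{prop:bayes}
With $\Lambda=2+\ln n$, we have $\displaystyle\OB\le7\Lambda\sum_{r\ \mathrm{shared}}\ \sum_{i\in H}W_{ri}+\Lambda\sum_{r\ \mathrm{internal}}W_r$.
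\end{prop}

\pf An \emph{item} of a carrier is one of its arcs in a shared commodity, or one of its internal commodities. A carrier has at most $n$ items. For internal $r$, let $S_r$ be the positive part of its largest route surplus. Give $r$ a uniform rank of which $S_r$ is a non-increasing function, breaking ties with independent coins. All ranks are independent. The \emph{favorite} of a carrier is its item of least rank.

Fix a Bayesian mechanism, and let $u\ge0$ be a carrier's expected profit given its prices. The leader earns the expected surplus minus the expected profits of the carriers. We charge $u$ to the favorite.

\emph{Internal commodities.} Fix the other items of the carrier of $r$. As its report on $r$ varies, it faces a menu of lotteries over the routes of $r$, with payments net of its costs on other commodities. This menu is a truthful and voluntary mechanism for $r$ alone, and its profit is the surplus of $r$ minus $u$. If we delete the loss-making options, the types that chose other options keep them. Hence the expected positive part of this profit is at most $W_r$. This bounds the contribution of $r$ when it is the favorite.

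Offering every route at its margin minus $t>0$ earns $t\Pr[S_r\ge t]$, so $S_r\le W_r/\alpha$ at rank $\alpha$. When $r$ is not the favorite, it thus contributes at most
\[
W_r\int_0^1\frac{\min\{1,n\alpha\}}{\alpha}\,d\alpha=(1+\ln n)W_r .
\]

\emph{Favorite arcs.} Fix the other items of the carrier of an arc, so that the arc is the favorite when its rank is below some $\alpha^*$. Let $q_1<\dots<q_m$ be its prices at those ranks. Let $x_l$ and $u_l$ be the probability that the arc is used and the carrier's profit, at price $q_l$. Put $P_l=q_lx_l+u_l$ and $x_{m+1}=P_{m+1}=0$. Truthfulness and participation give
\[
x_l\ge x_{l+1},\qquad P_l\ge q_l(x_l-x_{l+1})+P_{l+1}.
\]
With $F_l=\min\{\Pr[X\le q_l],\alpha^*\}$, inequality \eqref{eq:virtual} yields
\[
\int_0^{\alpha^*}(Xx+u)\ \ge\ \sum_l(x_l-x_{l+1})\,q_lF_l\ \ge\ \int_0^{\alpha^*}\phi\,x .
\]
We may therefore drop $u$ and charge a favorite arc its virtual price.

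\emph{Shared commodities.} Let $\widehat X,\widehat Y_j$ be the prices with favorites replaced by $+\infty$. A shared commodity contributes at most the sum over $i\in H$ of
\begin{equation}\label{eq:four}
\E M(\phi,\psi)+\E M(\widehat X,\psi)+\E M(\phi,\widehat Y)+\E M(\widehat X,\widehat Y).
\end{equation}
The first term is $W_{ri}$. Let $\alpha_0,\beta_0$ be the least ranks of the two carriers. Given the first carrier's favorite and $\alpha_0$, its other ranks are independent and uniform on $(\alpha_0,1]$, and likewise for the second. Thus the last three terms can only increase if we replace
\[
\widehat X\ \text{ by }\ X(\hat\alpha),\quad \widehat Y_j\ \text{ by }\ Y_j(\hat\beta_j),\qquad \hat\alpha=\max\{\alpha,\alpha_0\},\quad\hat\beta_j=\max\{\beta_j,\beta_0\},
\]
where $\alpha$ and the $\beta_j$ are now uniform ranks independent of $\alpha_0,\beta_0$. Fix $\alpha_0,\beta_0$, and put $\lambda=\int_0^1d\alpha/\hat\alpha=1-\ln\alpha_0$ and $\mu=1-\ln\beta_0$.

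By \eqref{eq:virtual}, $\hat\alpha\,[t-X(\hat\alpha)]^+\le\E[t-\phi]^+$ for every $t$. So the second term is at most $\lambda W_{ri}$.

For the third term, fix $j$ and all ranks except $\beta_j$. Let $D$ be the set of $\beta_j$ for which the maximum is positive and $j$ is the first maximizer. If $\beta_j\in D$, then $(0,\hat\beta_j]\subseteq D$, so \eqref{eq:virtual} gives
\[
\hat\beta_j\big(v_j-\phi-Y_j(\hat\beta_j)\big)\le\int_D[v_j-\phi-\psi_j]^+ .
\]
Divide by $\hat\beta_j$, integrate, and sum over $j$. The events for different $j$ are disjoint, so the third term is at most $\mu W_{ri}$.

For the fourth term, define $D$ in the same way as a set of pairs $(\alpha,\beta_j)$, and put $Z=\int_D[v_j-\phi-\psi_j]^+$. On $D$ we have $\hat\alpha\hat\beta_j\,(v_j-X(\hat\alpha)-Y_j(\hat\beta_j))\le Z$. Apply Lemma~\ref{lem:quant} with $A=Z/\hat\alpha$ and $B=Z/\hat\beta_j$, and sum as before. The fourth term is at most $2(\lambda+\mu)W_{ri}$.

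Finally, $\E\lambda$ and $\E\mu$ are at most $1+\sum_{l\le n}1/l\le\Lambda$. Hence \eqref{eq:four} is at most $7\Lambda W_{ri}$. \done

Propositions~\ref{prop:star} and~\ref{prop:bayes} prove the first part of Theorem~\ref{thm:main}.

\section{Solution Properties with Dominant-Strategy Carriers}\label{sec:prop}

\subsection{A family of instances}\label{sec:inst}

The instances have parameters $\gamma,\kappa\in(0,1]$, $\varepsilon\in(0,1/2]$, $T>0$ and an integer $N\ge1$. All commodities are shared. Carrier~1 has the origins and carrier~2 the destinations. For each of the $n$ pairs $s=(r,i)\in R\times H$, draw two real \emph{savings} $y_s,z_s$, all independently, as follows.
\begin{itemize}
\item With probability $1/2$, the saving $y_s$ has the Pareto law $\Pr[y_s>t]=t^{-1-\gamma}$, $t\ge1$. Otherwise $y_s=1-T\Gamma$, where $\Gamma$ has the Gamma law with shape $\kappa$ and scale $1$.
\item The saving $z_s$ is drawn in the same way, with probability $\varepsilon$ in place of $1/2$.
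\end{itemize}
Let $\delta=1/N$, and let $[t]$ be the least point of the grid $\delta\mathbb Z\cap[-N,N]$ that is at least $\min\{t,N\}$. The reservation prices of $(o(r),i)$ and $(i,d(r))$ are $N+1-[y_s]$ and $N+1-[z_s]$. Every grid point has positive probability.

Each revenue is $2N+3$, each loop costs $1$, and all other interhub arcs have one common cost, chosen last. The route through the single hub $i$ has surplus $[y_s]+[z_s]$. The common cost acts as a penalty in a finite linear program. By duality, once it is large enough, some optimal dominant-strategy mechanism uses only loops. From now on we consider only such mechanisms.

Let $x_s$ be the probability that $r$ is routed through $i$, and let $u_1,u_2$ be the profits of the carriers. Through the rounding, these are functions of all $2n$ real savings. By Remark~\ref{rem:ir} we may assume $u_1,u_2\ge0$. We have $\sum_ix_{(r,i)}\le1$ for each $r$. For $-N\le y_s\le N-\delta$, truthfulness gives
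\begin{equation}\label{eq:ic}
x_s(y,z)\ \le\ \frac{u_1(y+\delta e_s,z)-u_1(y,z)}{\delta}\ \le\ x_s(y+\delta e_s,z),
\end{equation}
where $e_s$ is a unit vector. The same holds for $u_2$ and $z_s$.

For $p\in\RR^2$, let $\bar x_s(p)$ be the expectation of $x_s$ when $(y_s,z_s)=p$. It is non-decreasing in both coordinates.

\subsection{The ultrahyperbolic equation}

We write $\hat f$ for the Fourier transform. Consider the closed double cone
\[
\mathcal C=\{(\xi,-t\xi):\ \xi\in\RR,\ 1/2\le t\le2\}.
\]
Fix a real even Schwartz function $g$ with $g(0)=1$ and $\hat g$ supported in $[-1/3,1/3]$. Define on $\RR^2$
\[
\ell(y,z)=\partial_y\partial_z\big(g(y)g(z)\cos(y-z)\big),\qquad \ell_t(p)=t^{-2}\ell(p/t),\qquad L=\gamma\int_1^\infty\ell_t\,t^{-1-\gamma}dt .
\]
Each $\hat\ell_t$ has compact support in $\mathcal C\setminus\{0\}$. Moreover, with $Q=(0,\infty)^2$,
\[
\int_Q\ell=1,\qquad \|L\|_1\le\|\ell\|_1 .
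\]

The integral $\int xL$ distinguishes two kinds of rule $x:\RR^2\to[0,1]$. It equals $1$ for $x=\one_Q$, which arises from fixed fees. It equals $0$ if $x$ depends only on a positively weighted sum of the two savings.

Call a Schwartz function $\omega$ on $\RR^2$ \emph{transversal} if $\hat\omega$ has compact support disjoint from $\mathcal C$. Let $\mathcal T$ be the closure in $L^1(\RR^2)$ of the space of transversal functions. It is invariant under translations and dilations.

\begin{prop}\label{prop:pde}
Let $s\ne s'$ and $\omega\in\mathcal T$. As $N\to\infty$,
\[
\int_{\RR^4}x_s\;L(y_s,z_s)\,\omega(y_{s'},z_{s'})\ \longrightarrow\ 0,
\]
uniformly over dominant-strategy mechanisms and over the values of the other savings.
\end{prop}

\pf Otherwise, take a sequence of counterexamples with $N\to\infty$. Along a subsequence, the bounded functions $x_s,x_{s'}$ of the four variables converge weak-$*$ in $L^\infty(\RR^4)$ to functions $f,f'$.

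The two outer terms of \eqref{eq:ic} both converge to $f$ as distributions, and hence so does the difference quotient between them. The same holds for $s'$ and for $u_2$. Since difference operators commute, the limits satisfy
\[
\partial_{y_{s'}}f=\partial_{y_s}f',\qquad \partial_{z_{s'}}f=\partial_{z_s}f'
\]
as distributions. Eliminating $f'$ gives
\begin{equation}\label{eq:john}
\square f=0,\qquad\text{where }\ \square=\partial_{z_s}\partial_{y_{s'}}-\partial_{y_s}\partial_{z_{s'}} .
\end{equation}

Up to sign, the symbol of $\square$ is the determinant of the two frequency vectors. Let $\omega$ be transversal. Since $\mathcal C$ is a union of lines, no vector in the support of $\hat\ell_t$ is parallel to a vector in the support of $\hat\omega$. Dividing by the symbol, we obtain a Schwartz function $\Psi$ with $\ell_t\otimes\omega=\square\Psi$. As $f$ is bounded, \eqref{eq:john} gives $\int f\,\ell_t\otimes\omega=0$.

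Integrating over $t$ and taking limits in $L^1$ gives $\int f\,L\otimes\omega=0$ for all $\omega\in\mathcal T$. This contradicts the choice of the sequence. \done

\subsection{Exchanging expensive hubs for cheap ones}

Let $\Gamma,\Gamma'$ be independent Gamma variables with shape $\kappa$. Let $\nu_\pm$ be the density of $(1\pm T\Gamma,\,1\pm T\Gamma')$. For large $T$, a hub is very expensive for both carriers under $\nu_-$ and very cheap under $\nu_+$. The two densities live on disjoint quadrants, yet their difference nearly belongs to $\mathcal T$.

\begin{lem}\label{lem:gamma}
There is an absolute constant $C_1$ such that the $L^1$ distance from $\nu_+-\nu_-$ to $\mathcal T$ is at most $C_1\kappa$, for every $T$.
\end{lem}

\pf By invariance, it suffices to treat the difference $\sigma$ of the densities of $(\Gamma,\Gamma')$ and $(-\Gamma,-\Gamma')$. The characteristic function of $\Gamma$ is $(1-\mathrm i\xi)^{-\kappa}$, so
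\[
\hat\sigma(\xi,\eta)=2\mathrm i\,\big((1+\xi^2)(1+\eta^2)\big)^{-\kappa/2}\sin\big(\kappa\,\vartheta(\xi,\eta)\big),\qquad\vartheta(\xi,\eta)=\arctan\xi+\arctan\eta .
\]

Let $K$ be a compact subset of $\{\xi\eta<0\}$. For $t\le1$, the $C^2(K)$ norm of $\vartheta(t\,\cdot)$ is $O(t)$. For $t\ge1$ it is $O(1/t)$, because $\vartheta=-\arctan(1/\xi)-\arctan(1/\eta)$ when $\xi\eta<0$. The factor in front of the sine, evaluated at $(t\xi,t\eta)$, has $C^2(K)$ norm bounded uniformly in $t>0$ and $\kappa\le1$. Hence
\begin{equation}\label{eq:c2}
\|\hat\sigma(t\,\cdot)\|_{C^2(K)}\le C_K\,\kappa\,\min\{t,1/t\}.
\end{equation}

Take a smooth $\chi$, supported in an annulus, with $\sum_{j\in\mathbb Z}\chi(2^{-j}\,\cdot)=1$ away from $0$. Take a function $m$, smooth and homogeneous of degree zero on $\RR^2\setminus\{0\}$, that equals $1$ near $\mathcal C\setminus\{0\}$ and is supported in $\{\xi\eta<0\}$. Define $\sigma_j$ and $\omega_j$ by
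\[
\hat\sigma_j=\hat\sigma\,\chi(2^{-j}\,\cdot)\,m,\qquad\hat\omega_j=\hat\sigma\,\chi(2^{-j}\,\cdot)\,(1-m).
\]
Each $\omega_j$ is transversal. Since $\sigma$ is integrable with mean zero, its dyadic decomposition $\sum_j(\sigma_j+\omega_j)$ converges to $\sigma$ in $L^1$.

Let $K$ be the support of $\chi m$. If $\hat f$ is supported in $K$, the Cauchy--Schwarz inequality and Plancherel's theorem give $\|f\|_1\le C\|(1+|p|^2)f\|_2\le C'\|\hat f\|_{C^2}$. Dilating $\hat f$ does not change $\|f\|_1$. By \eqref{eq:c2}, it follows that $\|\sigma_j\|_1=O(\kappa\,2^{-|j|})$. Thus $\sum_j\sigma_j$ has norm $O(\kappa)$, and $\sigma-\sum_j\sigma_j\in\mathcal T$. \done

We can now show that, as measured by $L$, all $h$ hubs together carry only as much fixed-fee behavior as a constant number of them.

\begin{prop}\label{prop:rigid}
Fix $h,|R|,\gamma,\varepsilon$, and let $\kappa\le1/(C_1h^2\|\ell\|_1)$. For all large enough $T$, and then all large enough $N$, every dominant-strategy mechanism satisfies
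\[
\sum_{i\in H}\int\bar x_{(r,i)}\,L\ \le\ 4\|\ell\|_1+3\qquad\text{for every }r\in R .
\]
\end{prop}

\pf The density $\nu$ of $(y_s,z_s)$ contains the component $\frac{1-\varepsilon}2\nu_-$. Hence
\[
\nu'=\nu+\tfrac{1-\varepsilon}2(\nu_+-\nu_-)
\]
is a probability density with $\nu'\ge\nu_+/4$. Define $\bar x'_i$ like $\bar x_{(r,i)}$, but draw the savings at the other hubs of commodity $r$ from $\nu'$.

Change these $h-1$ laws one at a time. By Lemma~\ref{lem:gamma} and Proposition~\ref{prop:pde}, each change alters the integral against $L$ by at most $C_1\kappa\|\ell\|_1+o(1)$ as $N\to\infty$. With $S=\sum_i\bar x'_i$ and $N$ large, the sum in the statement is therefore at most $\int SL+2$.

Now draw the savings at all hubs of $r$ from $\nu'$. The commodity uses at most one hub, so $\int S\nu'\le1$. The function $S$ is non-decreasing and takes values in $[0,h]$. Consequently,
\[
S(p)\le\min\Big\{h,\ \frac4{\nu_+(p+Q)}\Big\}.
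\]
For each $p$, the mass $\nu_+(p+Q)$ tends to $1$ as $T\to\infty$. By dominated convergence, $\int SL\le4\|\ell\|_1+1$ once $T$ is large, whatever the value of $N$ and the mechanism. \done

\section{Lower Bounds}\label{sec:lower}

\subsection{Profit at one hub}

We next show that, with heavy-tailed savings, a rule cannot be profitable unless its integral against $L$ is positive. For $p=(y,z)$, put $\overline m(p)=\max\{1,y,z\}$ and $\underline m(p)=\min\{1,y,z\}$. Let $C_0=\int|\ell|\,\overline m$, so that $C_0\ge\|\ell\|_1\ge1$.

By dominated convergence, there are absolute constants $\tau\in(0,1]$ and $\gamma_0\in(0,\tau/(16C_0)]$ with the following property. For the set $\mathcal Z=\{p:-\tau\overline m(p)<\min\{y,z\}\le0\}$ and all $\gamma\le\gamma_0$,
\begin{equation}\label{eq:const}
\int_{\mathcal Z}|\ell|\,\overline m\le\frac14,\qquad\int_Q|\ell|\,(\overline m^{\,\gamma}-\underline m^{\gamma})\le\frac14 .
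\end{equation}

For a non-decreasing $x:\RR^2\to[0,1]$ and $y,z\ge1$, define
\[
\rho_x(y,z)=\int_1^yx(t,z)\,dt+\tau z\,x(-\tau z,z)+\int_1^zx(y,t)\,dt+\tau y\,x(y,-\tau y).
\]
This will be a lower bound on the joint profit of the two carriers. With $Y,Z$ independent and Pareto distributed as above, put
\[
\Sigma(x)=\E[(Y+Z)\,x(Y,Z)],\qquad\Pi(x)=\Sigma(x)-\E\,\rho_x(Y,Z).
\]

\begin{lem}\label{lem:onehub}
If $\gamma\le\gamma_0$, then $\Pi(x)+\frac\gamma2\Sigma(x)\le16\int xL$.
\end{lem}

\pf Put
\[
J(p)=\gamma\int_1^\infty x(tp)\,t^{-1-\gamma}dt,\qquad J_+=J(1,1),\qquad J_-=J(-\tau,1)+J(1,-\tau).
\]
The Pareto density is $(1+\gamma)t^{-2-\gamma}$. Bounding both savings by the larger one gives
\[
\Sigma(x)\le4\,\E[Yx(Y,Y)]=\frac{4(1+\gamma)}\gamma J_+ .
\]
The two integrals in $\rho_x$ have total expectation $\Sigma(x)/(1+\gamma)$. The other two terms have total expectation $\tau(1+\gamma)J_-/\gamma\ge16C_0J_-$. Therefore
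\begin{equation}\label{eq:pi}
\Pi(x)+\tfrac\gamma2\Sigma(x)\le8J_+-16C_0J_- .
\end{equation}

On the other hand, $\int xL=\int\ell J$. The function $J$ is non-negative and non-decreasing, and a change of variables gives $J(ap)\le a^\gamma J(p)$ for $a\ge1$. It follows that
\begin{itemize}
\item $\underline m^\gamma J_+\le J\le\overline m^{\,\gamma}J_+$ on $Q$;
\item $J\le\overline m\,J_+$ on $\mathcal Z$;
\item $J\le\overline m\,J_-$ elsewhere, because there $p\le\overline m\,(-\tau,1)$ or $p\le\overline m\,(1,-\tau)$.
\end{itemize}
Using $\int_Q\ell=1$ and \eqref{eq:const}, we get $\int xL\ge J_+/2-C_0J_-$. Compare this with \eqref{eq:pi}. \done

\subsection{The dominant-strategy optimum}

\begin{prop}\label{prop:dsic}
Let $\gamma\le\gamma_0$ and $\varepsilon=\gamma/(4n^2)$, and take $\kappa$ as in Proposition~\ref{prop:rigid}. For all large enough $T$, and then all large enough $N$, every dominant-strategy mechanism satisfies
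\[
\E[\text{profit of the leader}]+\tfrac\gamma2\,\E[\text{surplus}]\ \le\ 58\,C_0\,\varepsilon\,|R| .
\]
\end{prop}

\pf The normalization $u_1,u_2\ge0$ leaves the surplus unchanged and does not lower the profit, so we may assume it. Call $s$ \emph{good} if $y_s,z_s>1$. This has probability $\varepsilon/2$, and the two savings are then independent Pareto variables.

If $s$ is not good, one of its savings has the form $1-T\Gamma$. By dominated convergence, $\E\sum_{s\text{ not good}}[y_s+z_s]^+\le\varepsilon/4$ for large $T$. The savings are integrable, so the expected rounding errors tend to $0$ as $N\to\infty$. Hence
\begin{equation}\label{eq:surplus}
\E[\text{surplus}]\le\frac\varepsilon2\sum_s\Sigma(\bar x_s)+\frac\varepsilon4+o(1).
\end{equation}
Here and below, $o(1)$ refers to $N\to\infty$ and is uniform over mechanisms.

For good $s$, let $\rho_s$ be $\rho_x(y_s,z_s)$, where $x$ is $x_s$ with the other savings held fixed. Then $0\le\rho_s\le2(y_s+z_s)$. If $y_s,z_s\le N$, summing \eqref{eq:ic} along the grid gives
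\[
u_1\ \ge\ \int_{-N}^{y_s}x(t,z_s)\,dt-\delta\ \ge\ \int_1^{y_s}x(t,z_s)\,dt+\tau z_s\,x(-\tau z_s,z_s)-\delta .
\]
With the same bound for $u_2$, we obtain $u_1+u_2\ge\rho_s-2\delta$.

We use this inequality when $s$ is the only good pair and $y_s,z_s\le N$, and we use $u_1+u_2\ge0$ otherwise. A Pareto variable has mean at most $2/\gamma$. So the terms $\rho_s$ lost because a second pair is good have total expectation at most $n^2(\varepsilon/2)^2\cdot8/\gamma=\varepsilon/2$. Those lost because a saving exceeds $N$ have expectation $o(1)$. Subtracting from \eqref{eq:surplus},
\begin{equation}\label{eq:profit}
\E[\text{profit of the leader}]\le\frac\varepsilon2\sum_s\Pi(\bar x_s)+\frac{3\varepsilon}4+o(1).
\end{equation}

By \eqref{eq:surplus}, \eqref{eq:profit} and Lemma~\ref{lem:onehub}, the left side of the statement is at most $8\varepsilon\sum_s\int\bar x_sL+2\varepsilon$ for large $N$. By Proposition~\ref{prop:rigid}, the sum is at most $7C_0|R|$. \done

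For comparison, suppose the leader fixes one hub and offers the fee $N$ for each leg, serving a commodity when both carriers accept. This is a dominant-strategy mechanism. It earns $2$ with probability at least $\varepsilon/2$ on each commodity. Thus
\begin{equation}\label{eq:od}
\varepsilon|R|\ \le\ \OD\ \le\ 58\,C_0\,\varepsilon|R|,
\end{equation}
and fixed fees at a single hub are optimal up to a constant.

\subsection{The Bayesian optimum}

\begin{prop}\label{prop:entry}
Let $n$ exceed a large enough absolute constant, and take $\gamma=1/\ln n$ and $\varepsilon,\kappa$ as in Proposition~\ref{prop:dsic}. For all large enough $T$ and $N$, we have $\OB\ge\varepsilon\,n\ln n/60$.
\end{prop}

\pf Put $U=\sum_s\min\{y_s,\sqrt n\}\,\one_{y_s>1}$. Since $t^{-\gamma}\ge e^{-1/2}$ for $t\le\sqrt n$,
\[
\E U\ge\frac n2\int_1^{\sqrt n}t^{-1-\gamma}dt\ge0.15\,n\ln n,\qquad\operatorname{Var}U\le\sqrt n\,\E U .
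\]
By Chebyshev's inequality, $\Pr[U\ge\E U/2]\ge1/2$ for large $n$.

Consider the following game. Carrier~1 may pay the entry fee $\varepsilon\,\E U/4$ and list a set of hubs for each commodity. Carrier~2 then picks one listed hub per commodity, or declines it. Each leg served is paid $N+1$. The leader breaks even on every route, and the carriers earn their rounded savings.

It is optimal for carrier~2 to pick a listed hub with the largest positive rounded saving. For large $T$ we have $\varepsilon\le\Pr[z_s>0]\le2\varepsilon$. Each listed hub is therefore picked with probability at least $\varepsilon(1-2\varepsilon h)\ge\varepsilon/2$. If $N\ge\sqrt n$, carrier~1 earns at least $\varepsilon U/2$ in expectation, before the entry fee, by listing all pairs with $[y_s]>1$.

Entering is thus optimal whenever $U\ge\E U/2$. The mechanism that plays optimal responses on behalf of both carriers, entering in case of a tie, is Bayesian truthful and voluntary. It earns at least $\varepsilon\,\E U/8\ge\varepsilon\,n\ln n/60$. \done

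\noindent\textbf{Proof of Theorem~\ref{thm:main}, second part}: For large $n$ we have $1/\ln n\le\gamma_0$. Proposition~\ref{prop:entry} and \eqref{eq:od} then give
\[
\frac{\OB}{\OD}\ge\frac{h\ln n}{3480\,C_0}.
\]
For the finitely many remaining values of $n$, take $\gamma=\gamma_0$, use $\OB\ge\OD>0$, and decrease $c$. \done

\subsection{Bilateral trade with several goods}

Consider one buyer, one seller and $h$ goods, at most one of which can be traded. The gain from trading a good is the buyer's value minus the seller's cost. The \emph{first best} is the expected positive part of the largest gain.

\begin{thm}\label{thm:trade}
There is an absolute constant $C$ with the following property. For every $h$ there are independent, positive, finitely supported values and costs, identically distributed across goods, for which every randomized dominant-strategy mechanism with voluntary participation and no expected deficit obtains at most a fraction $C/h$ of the first best.
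\end{thm}

\pf Use the savings of Proposition~\ref{prop:dsic} with $|R|=1$ and $\gamma=\gamma_0$. Let good $i$ have value $N+1+[y_i]$ and cost $N+1-[z_i]$. Add $2N+2$ to the buyer's receipts whenever there is a trade. The buyer then has exactly the payoffs of carrier~1, and the seller those of carrier~2. The gains from trade become the surplus, and the budget balance becomes the leader's profit.

This profit is non-negative in expectation, so Proposition~\ref{prop:dsic} bounds the expected gains from trade by $116\,C_0\,\varepsilon/\gamma_0$. The first best is at least twice the probability that some pair is good, which is at least $h\varepsilon/4$. \done

The order $1/h$ is exact. Some single good has a first best of at least $1/h$ times the total, and the dominant-strategy mechanism analyzed by \citet[Theorem~3.1]{BWZ} obtains a fraction $1/e$ of it, with voluntary participation and no expected deficit.

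\section{Conclusions}\label{sec:conc}

With known reservation prices, the leader of the MCFOD loses nothing by letting each carrier optimize in isolation. We have shown that, with independent private prices, this requirement can cost a factor of order $h(1+\log(h|R|))$, and never more. The logarithmic part is the value of an entry fee. The linear part arises because the carriers must meet at a common hub: in the worst case, a dominant-strategy mechanism cannot profit from having a choice of hubs by more than a constant factor.

Several questions remain open:
\begin{itemize}
\item Light tails. Our instances use heavy-tailed savings, and we give no explicit bound on the size of their supports. The gap for log-concave prices, or for supports of polynomial size, may be much smaller.
\item Approximate incentives. The lower bound uses the incentive constraints at very unlikely profiles. It does not cover mechanisms that are truthful only with high probability.
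\item Adaptive allocation and capacities. The upper bound holds for every allocation fixed in advance, and hence for the best one. It does not cover allocations that depend on the reports, or capacities that link commodities.
\end{itemize}

\end{document}
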